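# The price of non-ergodic convergence: optimal exponents for every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a method for a monotone variational inequality non-ergodic if its gap estimate holds at every point where the operator is evaluated. We determine the optimal convergence exponent of deterministic methods of this kind for operators of any Hölder order $\kappa\ge0$. It is $(1+\kappa)/(3-\kappa)$ for $\kappa\le1$, and $\kappa$ for $\kappa\ge1$. Thus non-ergodicity is free for Lipschitz operators, but has a polynomial cost for rougher operators and for higher-order methods. The upper bounds need neither linear structure nor a Hilbert norm. In the $\ell_1$ geometry they depend polylogarithmically on the dimension.

## 1 Introduction

Let $U$ be a non-empty compact convex set of diameter at most one in a finite-dimensional normed space $E$, and let $H:U\to E^*$ be monotone. We study how fast one can reduce the gap
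$$
\mathcal G(u):=\sup_{v\in U}\langle H(v),u-v\rangle. \tag{1.1}
$$
The main example is the operator $H=(\nabla_x\Phi,-\nabla_y\Phi)$ of a convex–concave function $\Phi$. If $\Phi$ is bilinear, (1.1) is the duality gap.

Classical methods such as mirror-prox [2] estimate $\mathcal G$ only at an average of their iterates. If $H$ is a subgradient of a convex function $G$, inertia removes the averaging. Indeed, for $u^{i+1}=(1-\lambda)u^i+\lambda\zeta^{i+1}$,
$$
\lambda\langle H(u^{i+1}),\zeta^{i+1}-v\rangle\ge [G(u^{i+1})-G(v)]-(1-\lambda)[G(u^i)-G(v)], \tag{1.2}
$$
and suitably weighted right-hand sides telescope [3, 4].

Valkonen [1] extended this argument to $H=\partial G+\Gamma$ with $\Gamma$ anti-symmetric. Observing that $H$ alone does not seem to give a useful estimate, he added the *corrector* $\Gamma(\zeta^{i+1}-u^{i+1})$. This gives non-ergodic Lagrangian gap estimates at the ergodic rates, provided that $\Gamma$ is linear and separately available.

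Cai, Luo, Wei and Zheng [5] use linearity in a similar way to obtain the last-iterate rate $O(\log d/N)$ for games on simplices. They point out that their reduction does not cover non-linear payoffs. For non-linear Lipschitz operators and Hilbert norms, anchoring gives the rate $O(1/N)$ [6, 7]. With bandit feedback, the last iterate is provably slower than the average [8]. See [9] for recent upper bounds with noisy gradients.

*Our aim is to determine what can be achieved from exact evaluations of $H$ alone, whatever its smoothness.*

Let $\mathcal H_0(U)$ consist of the monotone operators with $\|H\|_*\le1$ on $U$. For $\kappa>0$, put $n_\kappa:=\lceil\kappa\rceil-1$. The class $\mathcal H_\kappa(U)$ consists of those $H\in\mathcal H_0(U)$ that are restrictions of $C^{n_\kappa}$ maps whose derivative of order $n_\kappa$ is $(\kappa-n_\kappa)$-Hölder on $U$ with constant one.

A *query* at $u$ returns the Taylor polynomial $T_u$ of $H$ of degree $n_\kappa$. For $\kappa\le1$ this is just $H(u)$. A *method* is any deterministic rule that chooses queries $u^1,u^2,\ldots\in U$ from the earlier answers. It has the *guarantee* $(A,\alpha)$ on $\mathcal H_\kappa(U)$ if
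$$
\mathcal G(u^N)\le AN^{-\alpha}\qquad\text{for all }N\ge1\text{ and }H\in\mathcal H_\kappa(U).
$$
All queries have to count here. Otherwise any ergodic method could be made non-ergodic by renaming its averages.

We describe the geometry by a $1$-strongly convex function $\psi:E\to\mathbb R$ and a constant $Q\ge1$ with
$$
\psi(0)=0\quad\text{and}\quad\|\partial\psi(v)\|_*\le Q\|v\|\qquad(v\in E). \tag{1.3}
$$
Then $\frac12\|v\|^2\le\psi(v)\le\frac Q2\|v\|^2$. Multiples of squared $\ell_p$ norms give $Q=1/(p-1)$ in $\ell_p$ for $1<p\le2$, and $Q=e^2\log d$ in $\ell_1^d$ for $d\ge3$.

We prove that the optimal exponent is
$$
\boxed{\ \alpha(\kappa):=\begin{cases}\dfrac{1+\kappa}{3-\kappa},&0\le\kappa\le1,\\[2mm] \kappa,&\kappa\ge1.\end{cases}\ } \tag{1.4}
$$
Every $\alpha<\alpha(\kappa)$ is attained with a constant $A$ polynomial in $Q$ (Theorem 4.3). No $\alpha>\alpha(\kappa)$ is attained with a dimension-independent constant, even in Euclidean spaces (Theorems 5.1 and 5.5).

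For comparison, a method that may query anywhere and report one final point attains the exponent $(1+\kappa)/2$ for $\kappa\le1$ [2]. For integers $\kappa\ge2$ and Euclidean norms it attains $(3\kappa-1)/2$, up to logarithms [10, 11]. We do not use these two facts in the proofs.

| $\kappa$ | $0$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| unrestricted queries | $1/2$ | $3/4$ | $1$ | $5/2$ | $4$ |
| non-ergodic | $1/3$ | $3/5$ | $1$ | $2$ | $3$ |

For $\kappa=1$, Theorem 4.3 removes the linearity assumption of [5], with an arbitrarily small loss in the exponent and a higher power of $\log d$. For $\kappa>1$ it improves on the ergodic exponent $(1+\kappa)/2$ of higher-order mirror-prox [12], also in non-Euclidean norms.

In Section 2 we study two steps. An inertial step keeps the gap small but accumulates errors. An averaging step does not accumulate errors, but keeps the gap small only when started near its target. In Section 3 we nest the two steps so that each compensates for the other. Section 4 derives the method, and Section 5 proves the lower bounds.

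**Notation.** We write $N_U$ for the normal cone of $U$ and $\sigma_U(n):=\max_{v\in U}\langle n,v\rangle$. A bound on $\|\partial R(v)\|_*$ applies to every subgradient. The positive and negative parts of a vector are $v_+,v_-\ge0$, and $\mathbf 1$ is the vector of ones.

## 2 Certificates, inertial and averaging steps

We keep track of accuracy in the manner of accuracy certificates [13] and enlargements of monotone operators [14]. A *certificate* is a triple $c=(z,g,a)$ of the form
$$
z=\sum_i\theta_iu_i,\qquad g=\sum_i\theta_iH(u_i)+n,\qquad a\ge\sum_i\theta_i\langle H(u_i),u_i\rangle+\sigma_U(n),
$$
for finitely many $u_i\in U$, convex weights $\theta_i$, and $n\in E^*$. Its *defect* is $e:=a-\langle g,z\rangle$. Decorations on $c$ carry over to $z,g,a,e$. Certificates form a convex set. A query at $u$ gives the certificate $[u]:=(u,H(u),\langle H(u),u\rangle)$, with defect zero.

**Lemma 2.1.** *Any certificates $c,c'$ satisfy*
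$$
\langle g-g',z-z'\rangle+e+e'\ge0,\qquad e\ge0,\qquad \mathcal G(z)\le e+\|g\|_*. \tag{2.1}
$$

*Proof.* The first expression equals $a+a'-\langle g,z'\rangle-\langle g',z\rangle$. Since $z,z'\in U$, it is at least
$$
\sum_{i,j}\theta_i\theta_j'\langle H(u_i)-H(u_j'),u_i-u_j'\rangle\ge0.
$$
Taking $c'=c$ gives $e\ge0$. Finally, for $v\in U$,
$$
\langle H(v),z-v\rangle\le\sum_i\theta_i\langle H(u_i),u_i-v\rangle\le a-\langle g,v\rangle\le e+\|g\|_*.\qquad\square
$$

For the rest of this section, let $R:E\to\mathbb R$ be $\tau^{-1}$-strongly convex. We measure how well $c$ solves $0\in(H+N_U+\partial R)(z)$ by
$$
V_R(c):=\max_{v\in E}\ell_c(v),\qquad\text{where}\quad \ell_c(v):=a-\langle g,v\rangle+R(z)-R(v).
$$
The unique maximiser is denoted by $w(c)$.

**Lemma 2.2.** *Let $c,c'$ be certificates.*

1. *We have $\ell_c(v)\le V_R(c)-\frac1{2\tau}\|v-w(c)\|^2$. In particular, $e\le V_R(c)$ and $\|w(c)-z\|^2\le2\tau V_R(c)$.*
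2. *For $v=(z+z')/2$, we have $\|z-z'\|^2\le4\tau[\ell_c(v)+\ell_{c'}(v)]$.*
3. *Without any query, $c$ can be replaced by a certificate $\tilde c$ with $\tilde z=z$, $w(\tilde c)\in U$, and $V_R(\tilde c)=\max_U\ell_c$.*

We call the operation in part 3 *tightening*.

*Proof.* Part 1 follows from strong concavity and $\ell_c(z)=e\ge0$. In part 2,
$$
\ell_c(v)+\ell_{c'}(v)=e+e'+\tfrac12\langle g-g',z-z'\rangle+R(z)+R(z')-2R(v),
$$
so (2.1) and strong convexity give the claim.

For part 3, let $w$ maximise $\ell_c$ over $U$. There is $n\in N_U(w)$ with $-g-n\in\partial R(w)$. Then $\tilde c:=(z,g+n,a+\langle n,w\rangle)$ is a certificate, because $\sigma_U$ is subadditive. The function $\ell_{\tilde c}=\ell_c+\langle n,w-\cdot\,\rangle$ attains its maximum over $E$ at $w$. $\square$

Our substitute for (1.2) uses the auxiliary variable $\zeta$ of [1], but only the monotonicity of $H$. The underlying cancellation is familiar from the excessive gap technique [15] and from perturbed best response dynamics [16].

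**Lemma 2.3 (inertial step).** *Let $c,c^+$ be certificates, let $\lambda\in(0,1)$, and put*
$$
R'(v):=\lambda R\big(z+\lambda^{-1}(v-z)\big). \tag{2.2}
$$
*Then*
$$
V_R(c^+)\le(1-\lambda)V_R(c)+\lambda^{-1}\big[V_{R'}(c^+)+e\big].
$$

*Proof.* Define $\zeta$ by $z^+=(1-\lambda)z+\lambda\zeta$, and let
$$
F:=\max_\xi\,[\langle g^+,\zeta-\xi\rangle+R(\zeta)-R(\xi)].
$$
A change of variables gives $V_{R'}(c^+)=e^++\lambda F$. By convexity of $R$,
$$
\begin{aligned}
V_R(c^+)&=e^++F+\langle g^+,z^+-\zeta\rangle+R(z^+)-R(\zeta)\\
&\le e^++F+(1-\lambda)\big[\langle g^+,z-\zeta\rangle+R(z)-R(\zeta)\big].
\end{aligned}
$$
Since $z-\zeta=\lambda^{-1}(z-z^+)$, (2.1) gives
$$
\langle g^+,z-\zeta\rangle\le\langle g,z-\zeta\rangle+\lambda^{-1}(e+e^+).
$$
Moreover, $\langle g,z-\zeta\rangle+R(z)-R(\zeta)=\ell_c(\zeta)-e\le V_R(c)$. Collecting the terms proves the claim. $\square$

The second step is a form of dual extrapolation [17].

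**Lemma 2.4 (averaging step).** *Let $\bar c,c$ be certificates and $0<\eta\le\tau$. Put $w:=w(\bar c)$, $\theta:=\eta/(2Q\tau)$, and $\bar c^+:=(1-\theta)\bar c+\theta c$. At every $v$ such that*
$$
\ell_c(v)\le\delta+\eta^{-1}\psi(v-w), \tag{2.3}
$$
*we have $\ell_{\bar c^+}(v)\le(1-\theta)V_R(\bar c)+\theta\delta$.*

*Proof.* Convexity of $R$ gives $\ell_{\bar c^+}\le(1-\theta)\ell_{\bar c}+\theta\ell_c$. Apply Lemma 2.2(1), (2.3), and $\psi\le\frac Q2\|\cdot\|^2$. The coefficient of $\|v-w\|^2$ is $\frac1{4\tau}-\frac{1-\theta}{2\tau}\le0$. $\square$

If each step is computed with accuracy $\delta$, repeated inertial steps reach the accuracy $O(\delta/\lambda^2)$. Repeated averaging steps reach $O(\delta)$.

## 3 Nesting and parameter growth estimates

To control the gap at the queries, we attach to each subproblem a good starting certificate.

Let $0<\Delta\le\tau r^2$. A *$(\tau,r,\Delta)$-request* is a pair $(R,c_0)$ of a $\tau^{-1}$-strongly convex function and a certificate, such that
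$$
e_0\le\Delta,\qquad\|g_0\|_*\le r,\qquad\|\partial R(v)\|_*\le r+\frac{2Q}{\tau}\|v-z_0\|\quad(v\in E). \tag{3.1}
$$
An *answer of accuracy $\delta$* is a certificate $c$ with $V_R(c)\le\delta$.

**Lemma 3.1.** *A $(\tau,r,\Delta)$-request satisfies $V_R(c_0)\le3\tau r^2$. If $V_R(c)\le3\tau r^2$, then*
$$
\|z-z_0\|\le5\tau r,\qquad\|g\|_*\le16Qr,\qquad\|\partial R(v)\|_*\le11Qr+\frac{2Q}\tau\|v-z\|.
$$

*Proof.* We have
$$
\ell_{c_0}(v)\le\Delta+2r\|v-z_0\|-\frac1{2\tau}\|v-z_0\|^2\le3\tau r^2.
$$
Lemma 2.2(2) now gives $\|z-z_0\|^2\le24\tau^2r^2$, and (3.1) gives the bound on $\partial R$. For $\|d\|=\tau r$,
$$
-\langle g,d\rangle\le V_R(c)+R(z+d)-R(z)\le3\tau r^2+13Q\tau r^2.
$$
This bounds $g$. $\square$

The next theorem reduces $\tau$ by a factor $\lambda$ at a cost essentially proportional to $\lambda^{-1}$. The losses in $r$ and in accuracy do not depend on $\lambda$.

**Theorem 3.2.** *Let $0<\lambda\le\frac12$ and $0<\delta\le\Delta\le\lambda^4\tau r^2$. A $(\tau,r,\Delta)$-request can be answered with accuracy $2\delta$ by obtaining at most*
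$$
4Q\lambda^{-1}\log(\tau r^2/\delta)
$$
*answers of accuracy $\delta$ to $(\lambda\tau,20Qr,\Delta)$-requests. No other access to $H$ is needed.*

*Proof.* Put $\Lambda:=\log(\tau r^2/\delta)$, so that $\Lambda\ge4\log(1/\lambda)$.

*Inertial phase.* Given $c_i$, define $R'$ by (2.2) with $z=z_i$. Let $c_{i+1}$ answer $(R',c_i)$ with accuracy $\delta$.

Suppose that $e_i\le\Delta$ and $V_R(c_i)\le3\tau r^2$, as is the case for $i=0$. The function $R'$ is $(\lambda\tau)^{-1}$-strongly convex, and $\partial R'(v)=\partial R(z_i+\lambda^{-1}(v-z_i))$. By Lemma 3.1, $(R',c_i)$ is therefore a request of the required kind. Moreover, $e_{i+1}\le\delta\le\Delta$, and Lemma 2.3 gives
$$
V_R(c_{i+1})\le(1-\lambda)V_R(c_i)+\frac{2\Delta}\lambda\le(1-\lambda)V_R(c_i)+\lambda\cdot2\lambda^2\tau r^2.
$$
This closes the induction. After $\lceil\Lambda/\lambda\rceil$ steps we have a certificate $\hat c$ with
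$$
\hat e\le\Delta\quad\text{and}\quad V_R(\hat c)\le3\lambda^2\tau r^2.
$$

*Averaging phase.* Start from $\bar c:=\hat c$. In each step put $w:=w(\bar c)$ and
$$
R':=R+(\lambda\tau)^{-1}\psi(\cdot-w).
$$
Let $c$ answer $(R',\hat c)$ with accuracy $\delta$. Since $\psi\ge0$, (2.3) holds for all $v$ with $\eta=\lambda\tau$. We update $\bar c$ as in Lemma 2.4, with $\theta=\lambda/(2Q)$. This preserves $V_R(\bar c)\le3\lambda^2\tau r^2$.

We have to check that $(R',\hat c)$ is a request of the required kind. The function $R'$ is $(\lambda\tau)^{-1}$-strongly convex. Lemma 2.2 gives $\|\bar z-\hat z\|\le5\lambda\tau r$ and $\|w-\bar z\|\le3\lambda\tau r$. Lemma 3.1 and (1.3) then give $\|\hat g\|_*\le16Qr$ and
$$
\begin{aligned}
\|\partial R'(v)\|_*&\le11Qr+\frac{2Q}\tau\|v-\hat z\|+\frac Q{\lambda\tau}\big(\|v-\hat z\|+8\lambda\tau r\big)\\
&\le19Qr+\frac{2Q}{\lambda\tau}\|v-\hat z\|.
\end{aligned}
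$$

After $\lceil2Q\Lambda/\lambda\rceil$ steps, $V_R(\bar c)\le2\delta$. The two phases together use at most $4Q\Lambda/\lambda$ answers. $\square$

Nested regularisation has been used before to obtain small gradients at a final point [18]. Here its purpose is to control all intermediate points. The proof does not use non-expansivity of resolvents, which is why it applies outside Hilbert spaces.

## 4 The non-ergodic method

### 4.1 The innermost level

All queries after the first are made when answering the innermost requests. For $\kappa\le1$ we use extragradient steps, treating Hölder continuity as in [2, 19].

**Lemma 4.1.** *Suppose that $\|H(u)-H(v)\|_*\le2\|u-v\|^\nu$ on $U$, with $\nu\in[0,1]$. Let $0<\delta\le\Delta$ and*
$$
\eta:=\min\{\tau,\tfrac14\delta^{(1-\nu)/(1+\nu)}\}.
$$
*A $(\tau,r,\Delta)$-request can be answered with accuracy $2\delta$ using*
$$
2\big\lceil2Q\tau\eta^{-1}\log(3\tau r^2/\delta)\big\rceil
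$$
*queries. Each of them has gap at most $\Delta+r+14Q\tau r$.*

*Proof.* Let $\bar c$ be the tightening of $c_0$. In each step, query $w:=w(\bar c)\in U$ and then
$$
z:=\operatorname*{arg\,min}_{v\in U}\ \langle H(w),v\rangle+R(v)+\eta^{-1}\psi(v-w).
$$
Put $c:=[z]$ and $t:=\|z-w\|$. We have
$$
4\eta t^{2\nu}\le\delta+\frac{t^2}{4\eta}.
$$
Indeed, the second term suffices if $4\eta\le t^{1-\nu}$. Otherwise $\nu<1$ and $4\eta t^{2\nu}\le(4\eta)^{(1+\nu)/(1-\nu)}\le\delta$.

The minimised function is $\eta^{-1}$-strongly convex. Hence, for $v\in U$,
$$
\begin{aligned}
\ell_c(v)&\le2t^\nu\|z-v\|-\frac{\|z-v\|^2}{2\eta}+\frac{\psi(v-w)-\psi(z-w)}\eta\\
&\le\delta-\frac{t^2}{4\eta}+\frac{\psi(v-w)}\eta.
\end{aligned} \tag{4.1}
$$
Thus (2.3) holds on $U$. We average as in Lemma 2.4 and tighten. The new value of $V_R(\bar c)$ is at most $(1-\theta)V_R(\bar c)+\theta\delta$. It never exceeds $3\tau r^2$, and it reaches $2\delta$ within the stated number of queries.

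Lemmas 2.2 and 3.1 give $\|w-\bar z\|^2\le6\tau^2r^2$ and $\|w-z_0\|\le8\tau r$. By (2.1), $\ell_c(\bar z)+\ell_{\bar c}(z)\ge0$. Inserting (4.1) yields
$$
t^2\le4\psi(\bar z-w)+4\eta\big(\delta+V_R(\bar c)\big)\le28Q\tau^2r^2.
$$
Both queries are therefore within $14Q\tau r$ of $z_0$. Finally, $\mathcal G$ is $1$-Lipschitz and $\mathcal G(z_0)\le\Delta+r$. $\square$

For $\kappa>1$, Taylor's formula gives $\|H(v)-T_u(v)\|_*\le\|v-u\|^\kappa$. This permits longer steps.

**Lemma 4.2.** *Let $H\in\mathcal H_\kappa(U)$ with $\kappa>1$, and suppose that $\tau(5\tau r)^{2\kappa}\le\delta\le\Delta$. A $(\tau,r,\Delta)$-request can be answered with accuracy $\delta$ using two queries. Both have gap at most $\Delta+16Qr$.*

*Proof.* Query $z_0$. Put $\rho:=5\tau r$ and $U':=\{v\in U:\|v-z_0\|\le\rho\}$. By Brouwer's theorem, the continuous map
$$
u\mapsto\operatorname*{arg\,min}_{v\in U'}\ \langle T_{z_0}(u),v\rangle+R(v)
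$$
has a fixed point $z\in U'$. Query it. For $v\in U'$,
$$
\ell_{[z]}(v)\le\rho^\kappa\|v-z\|-\frac1{2\tau}\|v-z\|^2\le\delta. \tag{4.2}
$$
The midpoint of $z$ and $z_0$ lies in $U'$. So Lemma 2.2(2) gives
$$
\|z-z_0\|^2\le4\tau(\delta+3\tau r^2)<\rho^2.
$$
Consequently $z$ also minimises $\langle T_{z_0}(z),\cdot\,\rangle+R$ over $U$, and (4.2) holds on $U$. The tightening of $[z]$ is the answer. Lemmas 2.1 and 3.1 bound the two gaps. $\square$

### 4.2 Parameter rules

The method depends on an exponent $\beta>0$ and a number of levels $k\ge1$. For $r\in(0,1]$, put
$$
\Delta_r:=2^{-k-4}r^{1+\beta},\qquad \lambda_j:=\tfrac12r^{\beta(3/4)^j/4},
$$
$$
\tau_0:=8Q/r,\qquad\tau_{j+1}:=\lambda_j\tau_j,\qquad r_j:=(20Q)^jr,\qquad\delta_j:=2^{-j}\Delta_{r/2}.
$$

> **Algorithm 4.1.** Query any $u^1\in U$ and set $c_0:=[u^1]$. For $r=1,\frac12,\frac14,\ldots$, perform the following stage.
>
> 1. Form the $(\tau_0,r,\Delta_r)$-request $\big(\tau_0^{-1}\psi(\cdot-z_0),\,c_0\big)$.
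> 2. Answer it recursively. For $j<k$, a $(\tau_j,r_j,\Delta_r)$-request is answered with accuracy $\delta_j$ by Theorem 3.2 with $\lambda=\lambda_j$. For $j=k$, it is answered with accuracy $\delta_k$ by Lemma 4.1 or 4.2.
> 3. Replace $c_0$ by the answer.

The proof below specifies $\beta$, $k$, and the choice between the two lemmas.

**Theorem 4.3.** *Let $\kappa\ge0$ and $0<\alpha<\alpha(\kappa)$. There are $\beta$, $k$ and $C$, depending only on $\kappa$ and $\alpha$, with the following property. Whenever (1.3) holds and $H\in\mathcal H_\kappa(U)$, all queries of Algorithm 4.1 satisfy*
$$
\mathcal G(u^N)\le CQ^CN^{-\alpha}.
$$

*Proof.* We first check that the algorithm is well defined. We have
$$
\tau_j=2^{-j}\tau_0r^{\beta(1-(3/4)^j)}.
$$
Hence, for $j<k$,
$$
\lambda_j^4\tau_jr_j^2\ge2^{-j-4}\tau_0r^{\beta+2}\ge\Delta_r,
$$
and Theorem 3.2 applies on every level.

Step 1 requires $\|g_0\|_*\le r$ and $e_0\le\Delta_r$. This holds for $r=1$. The answer $c$ of a stage has $e\le\Delta_{r/2}$. For $\|d\|=1$, we have $\|z+d-z_0\|\le2$, and so
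$$
-\langle g,d\rangle\le\Delta_{r/2}+\tau_0^{-1}\psi(z+d-z_0)\le\frac r4+\frac{2Q}{\tau_0}=\frac r2.
$$
Thus the requirement also holds at the next stage.

Write $\omega:=(3/4)^k$, and let $\lesssim$ hide factors of the form $CQ^C$. Then
$$
\tau_k\lesssim r^{\beta(1-\omega)-1},\qquad r_k\lesssim r,\qquad r^{1+\beta}\lesssim\delta_k.
$$
By Theorem 3.2, the number of innermost requests in a stage is
$$
\lesssim r^{-\beta(1-\omega)}\log^k(2/r)\lesssim r^{-\beta}. \tag{4.3}
$$

*The case $\kappa\le1$.* Take $\beta=1$, and use Lemma 4.1 with $\nu=\kappa$ and $\delta=\delta_k/2$. Each innermost request costs $\lesssim r^{-2\omega-2(1-\kappa)/(1+\kappa)}$ queries, all with gap $\lesssim r^{1-\omega}$. Note that
$$
1+\frac{2(1-\kappa)}{1+\kappa}=\frac1{\alpha(\kappa)}.
$$
Summing over the stages, a query $u^N$ made in stage $r$ has $N\lesssim r^{-1/\alpha(\kappa)-2\omega}$. Therefore
$$
\mathcal G(u^N)\lesssim N^{-(1-\omega)/(1/\alpha(\kappa)+2\omega)}.
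$$
For large $k$ this proves the claim.

*The case $\kappa>1$.* Take $\beta:=1/\alpha>1/\kappa$. Choose $k$ so large that
$$
\epsilon:=\beta\big(2\kappa(1-\omega)-\omega\big)-2>0.
$$
Then $\tau_k(5\tau_kr_k)^{2\kappa}/\delta_k\lesssim r^\epsilon$. Hence Lemma 4.2 applies once $r$ is below a threshold $r_*$ with $1/r_*\lesssim1$.

In the earlier stages we use Lemma 4.1 with $\nu=0$. These stages make $\lesssim1$ queries in total, and $\mathcal G\le1$ covers them. In a later stage, every query has gap $\lesssim r$, while (4.3) gives $N\lesssim r^{-1/\alpha}$. $\square$

**Remark 4.4 (true duality gap).** Suppose that $U=X\times Y$ and that $H$ is formed from the partial subgradients of a convex–concave $\Phi$. Suppose also that the two coordinate projections have norm one. The duality gap $\max_Y\Phi(x,\cdot)-\min_X\Phi(\cdot,y)$ is then $2$-Lipschitz. By Jensen's inequality it satisfies the last bound in (2.1). Only these two properties of $\mathcal G$ were used, so Theorem 4.3 holds for the duality gap as well.

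**Remark 4.5.** We count queries only. The auxiliary problems do not involve $H$ and are solved exactly. They are strongly convex minimisation problems, except for the polynomial fixed-point problem in Lemma 4.2.

## 5 Lower bounds

All norms in this section are Euclidean. Both proofs use a resisting oracle in the sense of Nemirovski and Yudin [20].

### 5.1 Smooth operators

For $\kappa\ge1$, a query far from the earlier ones may have a large gap because of a perturbation that none of them detected. This limits the speed at which a method can move. We combine this observation with a smoothed maximum function, as in [21].

**Theorem 5.1.** *Let $\alpha>\kappa\ge1$ and $A>0$. Let $U$ be the product of two centred balls of radius $\frac13$ in $\mathbb R^d$. For large $d$, no method has the guarantee $(A,\alpha)$ on $\mathcal H_\kappa(U)$. This remains true if only operators of convex–concave functions are admitted.*

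*Proof.* Suppose that a method has this guarantee. We will choose $k$ large, then $N$ large, and $d>N+3k$. Write $u^t=(x^t,y^t)$.

*Step 1: an instance on which the method must move.* Put $\delta:=1/(200k^{3/2})$. Let $f$ be the convolution of
$$
\xi\mapsto\max_{i\le2k}(\xi_i-4i\delta)
$$
with a smooth probability density supported in the $\delta$-ball of $\mathbb R^{2k}$. If $\xi_i=0$ for all $i\ge t$, then near $\xi$ the function $f$ depends only on the first $t$ coordinates.

For a matrix $O$ with orthonormal columns $o_1,\ldots,o_{2k}$, put
$$
F(x):=f(O^*x),\qquad H_0(x,y):=(\epsilon\nabla F(x),0),\qquad\epsilon:=3200kAN^{-\alpha}.
$$
Then $\|H_0\|\le\epsilon$, and $2H_0\in\mathcal H_\kappa(U)$ for large $N$.

The first $k$ answers can be given while choosing each $o_t$ orthogonal to $x^1,\ldots,x^t$. We then choose $o_{k+1},\ldots,o_{2k}$ orthogonal to $x^1,\ldots,x^k$. Let $P$ be the projection onto their span.

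Suppose that $\|Px\|\le\frac18$, and let $\hat x$ minimise $F$ over the ball. Then
$$
F(x)-F(\hat x)\ge\frac1{3\sqrt{2k}}-\frac1{8\sqrt k}-10k\delta\ge h:=\frac1{20\sqrt k}.
$$
The point $x':=x+\frac h2(\hat x-x)$ satisfies $F(x')-F(\hat x)\ge h/2$. By convexity, $\langle\nabla F(x'),x-x'\rangle\ge h^2/4$. Hence
$$
\mathcal G(x,y)\ge\epsilon h^2/4=2AN^{-\alpha}.
$$
Run the method on $H_0$, and put $a_t:=\max_{s\le t}\|Px^s\|$. We have shown that $a_k=0$ and $a_N>\frac18$.

*Step 2: the perturbation.* On $\mathbb R^2$, define the convex–concave function
$$
\Psi_0(\xi,\zeta):=\max_{\eta\ge0}\Big\{(\xi-2)\eta-\tfrac12\operatorname{dist}(\zeta-\eta,[-2,2])^2\Big\}.
$$
The maximiser is $(\xi+\zeta-4)_+$ for $\xi<2$, and $(\xi+\zeta)_+$ for $\xi>2$. Thus $\nabla\Psi_0$ is almost everywhere a bounded perturbation of the Lipschitz map $\big((\xi+\zeta)_+,(\xi+\zeta)_+-\zeta\big)$.

Let $\Psi$ be the convolution of $\Psi_0$ with a smooth even probability density supported in the unit disc. It is convex–concave and has three further properties.

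- Its derivatives of each order at least two are bounded.
- It vanishes near the half-line $\{\xi\le0,\ \zeta=0\}$, because $\Psi_0=0$ for $\xi\le2$ and $|\zeta|\le2$.
- For $\zeta\ge8$ we have $\nabla\Psi(0,\zeta)=(\zeta-4,-2)$, because $\nabla\Psi_0=(\xi+\zeta-4,\xi-2)$ on the unit disc around such a point.

*Step 3: the speed limit.* Let $k<t\le N$, with $a_{t-1}\le\frac18$ and $a_t>a_{t-1}$. Put
$$
\rho=\rho_t:=\min\Big\{\frac{a_t-a_{t-1}}8,\frac1{32}\Big\},\qquad n:=\frac{Px^t}{a_t}.
$$
Choose a unit vector $n'$ orthogonal to $y^1,\ldots,y^t$. Let $W$ be the monotone operator of
$$
(x,y)\mapsto c\rho^{\kappa+1}\Psi\Big(\frac{\langle n,x\rangle-a_{t-1}}\rho,\frac{\langle n',y\rangle}\rho\Big).
$$
On $U$ we have $\|W\|=O(c\rho^{\kappa-1})$ and $\|D^jW\|=O(c\rho^{\kappa-j})$ for $j\ge1$. For $\kappa>1$, interpolate between $j=n_\kappa$ and $j=n_\kappa+1$. For $\kappa=1$, use $j=1$. This shows that $2W\in\mathcal H_\kappa(U)$ for some $c=c(\kappa)>0$.

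The operator $W$ vanishes near $u^1,\ldots,u^{t-1}$. So the method also queries $u^t$ when run on $H_0+W$. For $v:=(a_{t-1}n,n'/4)\in U$,
$$
\langle W(v),u^t-v\rangle=c\rho^\kappa\Big[\Big(\frac1{4\rho}-4\Big)(a_t-a_{t-1})-\frac12\Big]\ge\frac{c\rho^\kappa}2.
$$
The guarantee therefore gives $c\rho_t^\kappa/2\le At^{-\alpha}+\epsilon$. Summing up to the first $t$ with $a_t>\frac18$, we obtain
$$
\frac1{64}\le\sum_t\rho_t\le\Big(\frac{2A}c\Big)^{1/\kappa}\sum_{t>k}t^{-\alpha/\kappa}+N\Big(\frac{2\epsilon}c\Big)^{1/\kappa}.
$$
Since $\alpha>\kappa$, the first term is small for large $k$. For fixed $k$, the second tends to zero as $N\to\infty$. This is a contradiction. $\square$

### 5.2 A hard Hölder operator

Let $0<\kappa<1$. We start from a bilinear chain, as in [22], and insert a delay line into each link. A weak signal crosses a delay line one coordinate per query. Hölder continuity prevents us from delaying strong signals as well, so we arrange that they cause a large gap.

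Put
$$
q:=\frac1\kappa-1,\qquad\gamma:=\frac12+\frac1q,\qquad\text{so that}\quad\alpha(\kappa)=\frac\gamma{1+\gamma}.
$$
Fix integers $K,n\ge1$. There are $J:=(K+1)n$ blocks, divided into consecutive groups $I_0,\ldots,I_K$ of $n$ blocks each. A block $j\in I_k$ has length
$$
m_j:=M_k:=\lceil n^{k/(K\gamma)}\rceil.
$$
The variable is $u=(x,y,w,z)\in\mathbb R^D$, where $x,y\in\mathbb R^J$, $w_j\in\mathbb R^{m_j}$, and $z_j\in\mathbb R^{m_j+1}$. We use the constants
$$
x_0:=\frac1{8\sqrt J},\qquad y_{J+1}:=0,\qquad\sigma:=2^{-10}D^{-1}\min\{M_K^{-\gamma},x_0^2\}.
$$
The *signal* in block $j$ is $s_j:=y_j-y_{j+1}$. Define linear maps $B$ and $\tilde B$ blockwise by
$$
B_ju:=\Big(w_j-\frac{x_j+y_j}{2\sqrt{m_j}}\mathbf 1,\ s_j\Big),\qquad\tilde B_ju:=\Big(w_j-\frac{x_j+y_{j+1}}{2\sqrt{m_j}}\mathbf 1,\ s_j\Big).
$$
Their norms are bounded by an absolute constant. The operator is $H:=H^1+H^2+H^3$, with the following parts.

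*The chain.* Let $H^1:=(\nabla_x\Phi,-\nabla_y\Phi,0,0)$, where
$$
\Phi(x,y):=\frac12\sum_{j=1}^Jy_j(x_{j-1}-x_j)=\frac12\big(x_0y_1-\langle s,x\rangle\big).
$$

*The guards.* To make violations of $\tilde Bu\ge0$ visible in the gap, let
$$
H^2(u):=-\tilde B^*\omega+(0,0,0,z-\omega),\qquad\text{where}\quad\omega:=(z-\tilde Bu-\sigma\mathbf 1)_+.
$$

*The delay lines.* Let $H^3(u):=-B^*\mu$, where $\mu_j=(f_j,\pi_j)$ and $f_j=\sqrt{m_j}\,p_j$. For $j\in I_k$, $m=m_j$, and $1\le i\le m$, these multipliers solve
$$
p_{j,i}\ge-\sigma,\qquad\sqrt m\,w_{j,i}-\frac{x_j+y_j}2+\pi_j+\frac12\sum_{l<i}p_{j,l}-\frac12\sum_{l>i}p_{j,l}+ma_kp_{j,i}\ge0, \tag{5.1}
$$
$$
\pi_j\ge0,\qquad s_j-\sum_ip_{j,i}+b_k\pi_j\ge0. \tag{5.2}
$$
In each line, at least one of the two inequalities is required to be an equality. The coefficients are
$$
a_k:=\tfrac12\max\{M_k^{-1},\|f_{I_k}\|^q\},\qquad b_k:=\|\pi_{I_k}\|^q.
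$$

**Lemma 5.2.** *The operator $H$ is well defined and monotone. On the unit ball it is bounded by $L$ and $\kappa$-Hölder with constant $L$, where $L$ depends only on $\kappa$ and $K$.*

*Proof.* The parts $H^1$ and $H^2$ are Lipschitz with absolute constants, and $H^1$ is monotone. Let $\Delta$ denote the difference between values at two points. Firm non-expansivity of the positive part gives
$$
\langle\Delta H^2,\Delta u\rangle=\langle\Delta\omega,\Delta z-\tilde B\Delta u\rangle-2\langle\Delta\omega,\Delta z\rangle+\|\Delta z\|^2\ge\|\Delta\omega-\Delta z\|^2.
$$

After dividing the second inequality of (5.1) by $\sqrt m$, the system for $\mu$ reads
$$
0\in Bu+S\mu+G(\mu)+N_Z(\mu).
$$
Here $S$ is anti-symmetric, $Z:=\{p\ge-\sigma,\ \pi\ge0\}$, and $G(\mu)_j:=(a_kf_j,b_k\pi_j)$.

The map $G$ is the direct sum of $2K+2$ maps $\xi\mapsto a(\|\xi\|)\xi$, where $a$ is continuous and non-decreasing with $a(t)\ge t^q/2$. Writing $a,a'$ for its values at $\|\xi\|,\|\xi'\|$, we have
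$$
\begin{aligned}
\langle a\xi-a'\xi',\xi-\xi'\rangle&=\frac{a+a'}2\|\xi-\xi'\|^2+\frac{a-a'}2\big(\|\xi\|^2-\|\xi'\|^2\big)\\
&\ge2^{-q-2}\|\xi-\xi'\|^{q+2}.
\end{aligned}
$$
Thus $S+G$ is continuous, strictly monotone and coercive. The solution $\mu$ exists and is unique. Moreover, for some $c=c(\kappa,K)>0$,
$$
\langle\Delta H^3,\Delta u\rangle=-\langle\Delta\mu,B\Delta u\rangle\ge c\|\Delta\mu\|^{q+2}.
$$
So $H^3$ is monotone, and it is Hölder with exponent $1/(q+1)=\kappa$. Finally, $\|H(0)\|=x_0/2$. $\square$

Define
$$
\mathcal G_0(u):=\sup\{\langle H(v),u-v\rangle:v\ge0,\ \|v\|\le\tfrac12\}.
$$

**Lemma 5.3.** *Let $\|u\|\le\frac12$. Then*
$$
\max\{\|s\|,\|(\tilde Bu)_-\|\}\le16\big(\mathcal G_0(u)+\sigma\sqrt D\big).
$$
*If $x_J=0$, then $\mathcal G_0(u)\ge x_0^2/2$.*

*Proof.* We test with points $v=(x',y',w',z')$ such that $y'$ is a non-negative constant vector and
$$
w_j'=\frac{x_j'+y_j'}{2\sqrt{m_j}}\mathbf 1.
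$$
At such a point, $\mu=0$ solves (5.1)–(5.2), and $\tilde Bv\ge0$. Also
$$
\langle H^1(v),u-v\rangle=\Phi(x,y')-\Phi(x',y).
$$

First take $x'=y'=x_0\mathbf 1$ and $z'=0$. Then $\|v\|\le\frac12$ and $H^2(v)=0$. The test value is $x_0(x_0-x_J)/2$, which proves the second claim.

Next take $y'=0$, $x'=x_0\mathbf 1+\xi$, and $z'=\omega'+\sigma\mathbf 1$, where $\xi,\omega'\ge0$ have norm at most $\frac18$. Then $\|v\|\le\frac12$ and $\tilde Bv=0$. The test value is
$$
\tfrac12\langle s,\xi\rangle-\langle\omega',\tilde Bu\rangle+\sigma\langle\mathbf 1,z-z'\rangle.
$$
Maximising over $\xi$ and $\omega'$ gives
$$
\mathcal G_0(u)\ge\tfrac1{16}\|s_+\|+\tfrac18\|(\tilde Bu)_-\|-\sigma\sqrt D.
$$
The first claim follows because $s_-$ is part of $(\tilde Bu)_-$. $\square$

We arrange the coordinates in lexicographically ordered *layers*. Layer $(j,0)$ consists of those of $x_{j-1},z_{j-1},y_j$ that are variables. For $1\le i\le m_j$, layer $(j,i)$ consists of $w_{j,i}$. The vector $H(0)$ is supported on the first layer.

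**Lemma 5.4.** *Let $j\in I_k$ and $m:=M_k$. Suppose that $u$ is supported on the layers up to $(j,i)$, and that all its entries are at least $-\sigma/\sqrt D$. If $i<m$, suppose also that*
$$
\max\{\|s\|,\|(\tilde Bu)_-\|\}\le\theta:=\tfrac18m^{-\gamma}. \tag{5.3}
$$
*Then $H(u)$ is supported on these layers and the next one.*

*Proof.* We use the following uniqueness property. Freeze all coefficients $a_k,b_k$ at their true values. If a candidate $(f_l',0)$ solves (5.1)–(5.2) in a block $l\in I_{k'}$, then monotonicity gives
$$
a_{k'}\|f_l-f_l'\|^2+b_{k'}\pi_l^2\le0.
$$
As $b_{k'}=0$ already implies $\pi_l=0$, we conclude that $\mu_l=(f_l',0)$.

For $l>j$ we have $B_lu=\tilde B_lu=0$ and $z_l=0$. Hence $\mu_l=0$ and $\omega_l=0$. In block $j$ we have $x_j=y_{j+1}=0$ and $z_j=0$. Thus $\tilde B_ju=(w_j,y_j)\ge-\sigma$, and $\omega_j=0$. This proves the claim for $i=m$. From now on, let $i<m$.

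*Step 1: $a_k=1/(2m)$.* For $l\in I_k$, put $h_l:=b_k\pi_l$. If $p_l$ has no positive entry, (5.2) gives $h_l\le|s_l|$. Otherwise, the second inequality of (5.1) is an equality at the last positive entry. This gives
$$
\pi_l\le\sqrt m\,\|(\tilde B_lu)_-\|+\tfrac12|s_l|+\tfrac12m\sigma.
$$
Since $2m\sqrt n\,\sigma\le D\sigma\le\theta$, the two cases and (5.3) yield
$$
b_k\|\pi_{I_k}\|=\|h\|\le\theta+2\sqrt m\,\theta b_k.
$$
If $\|\pi_{I_k}\|>4\sqrt m\,\theta$, it follows that $\|h\|\le2\theta$. Otherwise $\|\pi_{I_k}\|\le4\sqrt m\,\theta\le m^{-1/q}$, so $b_k\le1/m$ and $\|h\|\le4\theta$.

By (5.2) and $p_l\ge-\sigma$,
$$
\|p_l\|\le\|p_l\|_1\le|s_l|+h_l+2m\sigma.
$$
Therefore $\|p_{I_k}\|\le6\theta\le m^{-\gamma}$. This means that $\|f_{I_k}\|^q\le1/m$, as required.

*Step 2: the solution in block $j$.* Define
$$
\chi_0:=y_j,\qquad\chi_l:=\min\{\chi_{l-1}+\sigma,\ \sqrt m\,w_{j,l}\},\qquad p_l':=\chi_{l-1}-\chi_l.
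$$
All $\chi_l$ and $p'_l$ are at least $-\sigma$. Since $w_{j,l}=0$ for $l>i$, we have $\chi_l=0$ for $l>i$. Hence $\sum_lp_l'=y_j=s_j$, and $p_l'=0$ for $l>i+1$.

Insert $p'$ and $\pi_j=0$ into (5.1). By Step 1, its second left-hand side at index $l$ becomes $\sqrt m\,w_{j,l}-\chi_l$. This is non-negative, and it vanishes if $p_l'>-\sigma$. Also (5.2) holds with equality. By the uniqueness property, $p_j=p'$ and $\pi_j=0$.

The $x_j$-component of $H(u)$ is now $-\frac12s_j+\frac12\sum_lp_{j,l}=0$. Its $y_{j+1}$-component is $\pi_j=0$, and its $z_j$-component is zero. For $l>i+1$, its $w_{j,l}$-component is $-\sqrt m\,p_{j,l}=0$. $\square$

### 5.3 Rough operators

**Theorem 5.5.** *Let $0\le\kappa<1$, $\alpha>\alpha(\kappa)$, and $A>0$. Put*
$$
U:=\{u\in\mathbb R^d:u\ge0,\ \|u\|\le\tfrac12\}.
$$
*For large $d$, no method has the guarantee $(A,\alpha)$ on $\mathcal H_\kappa(U)$.*

*Proof.* We may assume $\kappa>0$, since $\mathcal H_\kappa(U)\subset\mathcal H_0(U)$ and $\alpha(\cdot)$ is continuous.

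We have $\alpha(1+1/\gamma)>1$. So we can fix $K$ such that
$$
\alpha\Big(1+\frac{k-1}{K\gamma}\Big)>\frac kK\qquad(1\le k\le K).
$$
Indeed, both sides are affine in $k$, and for large $K$ the inequality holds at both ends. For large $n$ we then have
$$
LA(nM_{k-1})^{-\alpha}<\frac{M_k^{-\gamma}}{256}\quad(1\le k\le K),\qquad LA(nM_K)^{-\alpha}<\frac{x_0^2}4. \tag{5.4}
$$

The instance is $L^{-1}OH(O^*\,\cdot\,)$ for an isometry $O:\mathbb R^D\to\mathbb R^d$. It belongs to $\mathcal H_\kappa(U)$ by Lemma 5.2.

We will have $\|O-O_0\|\le\epsilon$, where the columns of $O_0$ are distinct coordinate vectors. We fix $\epsilon>0$ so small that, for all $u\in U$,
$$
O^*u\ge-\sigma/\sqrt D\qquad\text{and}\qquad L\,\mathcal G(u)\ge\mathcal G_0(O^*u)-\sigma. \tag{5.5}
$$
The first property holds because $O_0^*u\ge0$. For the second, test $\mathcal G$ with $O_0v\in U$. Then use $\|O^*O_0v-v\|\le\epsilon$ and the uniform continuity of $H$.

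The columns of $O$ are chosen while the method runs. Each new column is orthogonal to all earlier columns and to all queries made so far. These span a subspace of dimension at most $2D$. The squared norms of the projections of the $d$ coordinate vectors onto this subspace sum to at most $2D$. For large $d$, the new column can therefore be taken within $\epsilon/\sqrt D$ of an unused coordinate vector.

After each query $u^t$, we choose the columns of the next layer. In group $I_0$, where $m_j=1$, we treat the layers $(j,0)$ and $(j,1)$ as one. Thus $O^*u^t$ is already determined when $u^t$ is queried, and it is supported on the layers chosen earlier. As long as Lemma 5.4 applies, the answer depends only on the columns chosen so far. The same holds for the first answer, which involves $H(0)$.

Condition (5.3) is never needed in $I_0$. Suppose that it is needed and fails for $O^*u^t$ in a group $I_k$ with $k\ge1$. Then we stop and choose the remaining columns by the same rule. We have $t\ge nM_{k-1}$. Lemma 5.3 and (5.5) give
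$$
L\,\mathcal G(u^t)\ge\frac{M_k^{-\gamma}}{128}-2\sigma\sqrt D\ge\frac{M_k^{-\gamma}}{256}.
$$
By (5.4), this violates the guarantee.

Otherwise we reach a query $u^t$ made when the last chosen layer is $(J,m_J)$, and we complete $O$ in the same way. Then $nM_K\le t\le D$, and the $x_J$-component of $O^*u^t$ is zero. Lemma 5.3 and (5.5) give $L\,\mathcal G(u^t)\ge x_0^2/4$. By (5.4), this also violates the guarantee. $\square$

**Remark 5.6 (other norms).** For $1<p\le2$, Khintchine's inequality provides linear maps $\iota:\ell_2^d\to\ell_p^{2^d}$ and $P:\ell_p^{2^d}\to\ell_2^d$ with $P\iota=I$ and norms bounded in terms of $p$. Replacing $H$ on $U$ by $P^*H(P\,\cdot\,)$ on $\iota U$ preserves the gap and reveals no additional information. After rescaling by constants, both lower bounds transfer. So (1.4) is also the optimal exponent in these spaces.

## 6 Conclusion

The corrector of [1] obtains non-ergodic estimates at the ergodic rates by using the linear anti-symmetric part of the operator. Without such structure, no deterministic method can match the ergodic exponent for any $\kappa<1$. The optimal higher-order rates likewise require queries with a comparatively large gap. What remains possible is the exponent (1.4), and it can be approached in every geometry satisfying (1.3).

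We have not decided whether $\alpha=\alpha(\kappa)$ itself is always attained, nor have we treated randomised methods. For $\kappa<1$ our hard operators are monotone, but we do not claim that they come from convex–concave functions. The optimal exponent in that smaller class could be larger.
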